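\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\yd}{y_\mathrm{d}}
\newcommand{\xd}{\xi_\mathrm{d}}
\newcommand{\tn}{\tau_\mathrm{n}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Lip}{Lip}

\title{\bf Model-following control for unmatched uncertainties that slightly violate the relative degree condition: tracking with preview and optimal error orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tietze, Wulff and Reger proved that model-following control with Lyapunov redesign tracks a reference asymptotically despite unmatched uncertainties, provided that these preserve the relative degree and that the output derivatives are measured.
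We retain their other assumptions, measure only the state, and allow a small, unknown violation of the relative degree condition, of size $\mu$.
The process may then be non-minimum phase or have no relative degree at all.
If at most one order of the relative degree is lost and the reference is previewed over a horizon that grows without bound, we still obtain global asymptotic tracking with bounded input.
For any number of lost orders and without preview, the asymptotic error is $O(\mu^n)$ in dimension $n$, and $O(\ee^{-c/\mu})$ for analytic data.
These two orders are optimal for $n\geq3$ and $n\geq4$, respectively, up to the constant $c$.
The controller relies on noise-free measurements, shrinking sampling intervals and growing memory.
\end{abstract}

\section{Introduction}
In model-following control (MFC), a model control loop (MCL) generates a trajectory, and a process control loop (PCL) makes the uncertain process follow it.
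For a flat nominal system of order $n$, Tietze, Wulff and Reger \cite[Theorem~2]{TieWR2025} show that a Lyapunov redesign of the PCL yields global asymptotic tracking even if the uncertainty is unmatched.
They measure $n-1$ derivatives of the output, and they assume that the uncertainty leaves the relative degree equal to $n$.
The latter assumption consists of exact identities for an unknown function.
For the triple integrator, the uncertain equation $\dot x_1=x_2+\epsilon x_3$ violates it for every $\epsilon\neq0$, and for $\dot x_1=x_2+\epsilon\cos x_3$ the relative degree is not even defined.

With a well-defined relative degree, measured derivatives can be avoided by exact differentiators \cite{Lev2003}, \cite{OliEF2017} or by the filters of recent funnel controllers \cite{SchB2026}, each under its own assumptions.
Less is known when the relative degree is altered.
Posielek, Wulff and Reger \cite{PosWR2023} analyse sliding mode loops in this situation.
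Levant and Livne \cite{LevL2016} prove practical tracking under fluctuations of the relative degree, with an error that is bounded by a power of the size of the perturbation.
Approximate linearisation \cite{HauSK1992} and methods for crossing singularities \cite{TomS1998}, \cite{CasDL2015}, \cite{Bor2026} also accept a tracking error.
Stable inversion \cite{DevCP1996}, \cite{TomS1997} is exact, but uses a known model with a well-defined relative degree.
Moreover, analytic compensators cannot track an open set of references unless the plant is minimum phase with a well-defined relative degree \cite{GriDL1994}, and smooth finite-dimensional regulators are in general not robustly exact \cite{BinAM2023}.

In this study we replace the identities of \cite{TieWR2025} by inequalities with a small, unknown parameter $\mu$, and we measure only the state.
If at most one order is lost, we achieve \emph{exact} asymptotic tracking for the unknown process, even if its trajectory crosses singularities of the relative degree infinitely often.
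This requires a preview of the reference whose horizon tends to infinity, however slowly.
We show that neither the preview nor the restriction to one order can be omitted.
For any number of lost orders and analytic data, we improve the power-law accuracy to an error that is exponentially small in $1/\mu$, without preview.
For completeness we also prove the bound $O(\mu^n)$ for non-analytic data, which is of the type obtained in \cite{LevL2016}.
Each estimate is accompanied by a lower bound, and $\mu=0$ recovers the tracking result of \cite{TieWR2025}.
As a consequence, tracking with preview and with a common ultimate bound on the state survives all sufficiently small smooth perturbations of a process from \cite{TieWR2025} if and only if $n\leq3$.

We borrow several ideas.
The gain of the PCL is that of \cite{TieWR2025}, combined with an integral sliding variable \cite{UtiS1996}.
The model is selected among those consistent with the data, as in \cite{HoLDY2021}.
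Its inversion uses the method of characteristics for a type of degenerate equation known from the theory of invariant manifolds \cite{Sac1965}, and, in the analytic case, an optimally truncated iteration in the manner of \cite{Nei1984}.
The lower bounds rest on the classical limitations imposed by zeros, see e.g.\ \cite{MidCF2004}.

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:limits} proves the lower bounds.
Section~\ref{sec:mcl} constructs the MCL.
Section~\ref{sec:main} contains the PCL, the main theorem and two special cases.
An example and conclusions follow in Sections~\ref{sec:example} and~\ref{sec:conclusion}.

\section{Problem definition}\label{sec:problem}
Throughout, $|\cdot|$ is the maximum norm or the induced matrix norm, $t_+=\max\{t,0\}$, and $(A,B)$ is the Brunovsk\'y pair of order $n\geq2$.
The process is
\begin{align}\label{eq:system}
	\dot x=f(x)+g(x)\,u+\Delta(x),\qquad y=h(x),
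\end{align}
with measured state $x(t)\in\R^n$ and scalar $u$ and $y$.
All functions are smooth, $f,g,h$ are known, and $\Delta$ is unknown.
The nominal system has relative degree $n$ on $\R^n$.
Write
\begin{align*}
	\bar a=\Lie_f^nh,\quad \bar b=\Lie_g\Lie_f^{n-1}h\neq0,\quad
	a=\Lie_{f+\Delta}^nh,\quad b_k=\Lie_g\Lie_{f+\Delta}^{k-1}h .
\end{align*}
We keep two assumptions of \cite{TieWR2025}.
\begin{itemize}
	\item[(A1)] The unknown map $\tn=[h,\Lie_{f+\Delta}h,\dots,\Lie_{f+\Delta}^{n-1}h]^\top$ is a diffeomorphism of $\R^n$ onto $\R^n$.
	\item[(A2)] $|a-\bar a|\leq\delta_1$ and $|b_n/\bar b-1|\leq\delta_3<1$ for known functions $\delta_1(x)$, $\delta_3(x)$, which we take to be continuous.
\end{itemize}
We drop the relative degree condition
\begin{align}\label{eq:rd}
	b_1\equiv\dots\equiv b_{n-1}\equiv0 .
\end{align}
Its violation is described by the \emph{defect} $\theta=(\alpha,\beta)$, where
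\begin{align*}
	\beta_k=b_k/b_n,\quad \alpha_k=-a\,\beta_k\quad\text{for }k<n,\qquad \alpha_n=\beta_n=0,
\end{align*}
are regarded as functions of $\xi=\tn(x)$.
Thus \eqref{eq:rd} means $\theta=0$.
With a constant $\mu_0\in(0,1)$, given explicitly in \eqref{eq:constants}, we assume instead:
\begin{itemize}
	\item[(A3)] $|\beta(\xi)|\leq\mu_0$ and $|\alpha(\xi)|\leq\mu_0(1+|\xi|)$ on $\R^n$, and $\beta$ is globally Lipschitz with an arbitrary unknown constant.
\end{itemize}
Note that only the defect is required to be small, not $\Delta$ itself.

The reference $\yd\in C^n$ satisfies
\begin{align}\label{eq:reference}
	|\yd^{(k)}(t)|\leq M,\qquad k=0,\dots,n,
\end{align}
with known $M\geq1$.
Let $\xd=[\yd,\dots,\yd^{(n-1)}]^\top$ and $K=[-M-2,M+2]^n$.
A pair $(\alpha,\beta)$ with $\alpha_n=\beta_n=0$ has \emph{size at most $\mu$} on a set if, for each $k<n$, the functions $\alpha_k$ and $\beta_k$ are bounded by $\mu^{n-k}$ and Lipschitz with constant $\mu^{n-k}$ on that set.
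We study three settings, each with its own class $\cC(\mu)$ of real pairs on $K$.
\begin{itemize}
	\item[(P)] \emph{Preview, at most one order lost.}
	$\cC(\mu)$ consists of the pairs of size at most $\mu$ on $K$ with $\alpha_k=\beta_k=0$ for $k\leq n-2$.
	At each integer time $i$ the reference is known on $[0,i+T_i]$, where $2\leq T_0\leq T_1\leq\dots$ and $T\coloneqq\lim T_i\leq\infty$.
	\item[(C)] \emph{Causal.}
	$\cC(\mu)$ consists of all pairs of size at most $\mu$ on $K$.
	Only the current values of $\yd,\dots,\yd^{(n)}$ are available.
	\item[(H)] \emph{Holomorphic data.}
	For a known $\sigma\in(0,1]$, $\cC(\mu)$ consists of the pairs with a holomorphic extension of size at most $\mu$ on $K_\sigma=\{\xi\in\mathbb C^n:\operatorname{dist}(\xi,K)<\sigma\}$.
	The reference extends holomorphically to $|\operatorname{Im}t|<\sigma$ and satisfies \eqref{eq:reference} there.
	The current values of its derivatives of any order are available.
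\end{itemize}
In (P) and (C) we put $\sigma=1$.
Each class $\cC(\mu)$ is convex and increases with $\mu$.
By the theorems of Arzel\`a--Ascoli and Montel it is compact for the supremum norm $\|\cdot\|$ on $K$.
The task is to keep $x$ and $u$ bounded and to make
\begin{align*}
	E\coloneqq\limsup_{t\to\infty}|y(t)-\yd(t)|
\end{align*}
zero or, failing that, as small as possible.

\section{Uncertainties that alter the relative degree}\label{sec:limits}
We first determine what no controller can achieve.
In the coordinates $\xi=\tn(x)$ the process reads $\dot\xi_k=\xi_{k+1}+b_ku$ for $k<n$ and $\dot\xi_n=a+b_nu$.
Eliminating $u$ gives
\begin{align}\label{eq:normal}
	\dot\xi=A\xi+B\dot\xi_n+q_\theta(\xi,\dot\xi_n),\qquad
	q_\theta(\xi,\omega)\coloneqq\alpha(\xi)+\beta(\xi)\,\omega,
\end{align}
with $y=\xi_1$.
For $\theta\neq0$, the transformation of \cite{TieWR2025} therefore leaves an unmatched term, and $\xi$ is no longer the vector of output derivatives.

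Consider $f(x)=Ax$, $g=B$, $h=x_1$ and $\Delta(x)=[\lambda x_{2+d},0,\dots,0]^\top$ with $1\leq d\leq n-2$.
Then $\xi_1=x_1$ and $\xi_k=x_k+\lambda x_{k+d}$ for $k\geq2$, where $x_k\coloneqq0$ for $k>n$.
Hence $a=0$, $b_n=1$, and the only nonzero entry of $\theta$ is $\beta_{n-d}=\lambda$.
If $|\lambda|=\mu^d$ and $\mu\leq\mu_0$, then (A1)--(A3) hold, and $\theta\in\cC(\mu)$ in settings (C) and (H), and for $d=1$ also in (P).

A controller has \emph{preview $T$} if, for fixed $x(0)$, the solution on $[0,t]$ is determined by the reference on $[0,t+T]$.
It may depend on $\Delta$ and use unbounded inputs.

\begin{thm}\label{thm:lower}
	Consider the process above with $0<\mu\leq1$.
	\begin{itemize}
		\item[i)] Let $n\geq3$, $d=1$, $\lambda=-\mu$ and $0\leq T<\infty$.
		If a controller with preview $T$ keeps $x$ bounded for each reference satisfying \eqref{eq:reference}, then for one of these references
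		$E\geq c_0M\mu^n\ee^{-T/\mu}$,
		where $c_0>0$ depends only on $n$.
		\item[ii)] Let $n\geq4$, $d=2$ and $\lambda=\mu^2$.
		There is a reference satisfying \eqref{eq:reference} such that every bounded solution, for any input, has $E\geq\frac12M\mu^n$.
		For a suitable reference as in (H), every bounded solution has $E\geq\frac12M\mu^n\ee^{-\sigma/\mu}$.
	\end{itemize}
\end{thm}
\begin{proof}
	i) The function $P=x_1+\mu x_2$ satisfies $\mu\dot P=P-y$.
	As it is bounded,
	\begin{align*}
		P(t)=\int_0^\infty\ee^{-s}y(t+\mu s)\,\mathrm ds .
	\end{align*}
	Fix a smooth $\varphi\geq0$, $\varphi\not\equiv0$, supported in $(0,1)$, with $|\varphi^{(k)}|\leq1$ for $k\leq n$, and let $c_0=\int_0^1\ee^{-s}\varphi(s)\,\mathrm ds$.
	With $t_l=l^2(T+1)$ and signs $\varsigma_l=\pm1$, the reference
	\begin{align*}
		\yd(t)=M\mu^n\sum_{l\geq1}\varsigma_l\,\varphi\big((t-t_l-T)/\mu\big)
	\end{align*}
	satisfies \eqref{eq:reference}.
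	The value $P(t_l)$ depends only on $\varsigma_1,\dots,\varsigma_{l-1}$, so we can choose the signs recursively such that $\varsigma_lP(t_l)\leq0$.
	The earlier summands vanish for $t\geq t_l$, and $t_{l+1}-t_l\to\infty$.
	Hence, as $l\to\infty$,
	\begin{align*}
		E+o(1)\geq\varsigma_l\int_0^\infty\ee^{-s}(\yd-y)(t_l+\mu s)\,\mathrm ds
		\geq c_0M\mu^n\ee^{-T/\mu}-o(1).
	\end{align*}
	ii) The function $P=x_1-\mu^2x_3$ satisfies $\dot P=x_2$ and $y=P+\mu^2\ddot P$.
	Thus $y\sin(t/\mu)$ is the derivative of the bounded function $\mu^2\dot P\sin(t/\mu)-\mu P\cos(t/\mu)$, and its time average is zero.
	For $\yd=Y\sin(t/\mu)$, the average of $(\yd-y)\sin(t/\mu)$ equals $Y/2$, so $E\geq Y/2$.
	Take $Y=M\mu^n$ and $Y=M\mu^n\ee^{-\sigma/\mu}$, respectively.
\end{proof}

Exact tracking over a whole class with $\mu>0$ is thus excluded if the preview is bounded or if two orders may be lost.
This leaves setting (P) with $T=\infty$.

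\section{The defect within the model-following control architecture}\label{sec:mcl}
Choose $\kappa\in\R^n$ such that $A_\kappa=A-B\kappa^\top$ is Hurwitz, and define
\begin{equation}\label{eq:constants}
\begin{gathered}
	\bar\kappa=1+\sum_k|\kappa_k|,\qquad
	\gamma=\sum_{l\geq0}\max_{t\in[l,l+1]}|\ee^{A_\kappa t}|,\qquad m=M+3,\\
	L=\frac{4\gamma\bar\kappa\,n\,n!\,m}{\sigma},\qquad
	\mu_0=\frac{\sigma}{4mL}\leq\frac1{16\gamma\bar\kappa m^2}.
\end{gathered}
\end{equation}
For $\vartheta\in\cC(\mu)$, $\xi,\xi'\in K$ and $|\omega'|\leq M+1$, the components of $q=q_\vartheta$ obey
\begin{equation}\label{eq:q}
\begin{aligned}
	|q_k(\xi',\omega')|&\leq m\mu^{n-k},\\
	|q_k(\xi,\omega)-q_k(\xi',\omega')|&\leq m\mu^{n-k}\max\{|\xi-\xi'|,|\omega-\omega'|\}.
\end{aligned}
\end{equation}
In setting (H) this also holds on $K_\sigma$ with complex $\omega,\omega'$.

On each interval $[i,i+1)$, $i=0,1,\dots$, the MCL receives a number $\hat\mu_i$ from the grid $\mathcal G=\{0\}\cup\{2^{-l}\mu_0:l=0,1,\dots\}$ and an estimate $\hat\theta_i\in\cC(\hat\mu_i)$.
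It generates signals with
\begin{align}\label{eq:model}
	\dot\xi^\star=A\xi^\star+B\omega^\star+q_{\hat\theta_i}(\xi^\star,\omega^\star)+r,
\end{align}
where $r$ is a residual.
The model state may jump by $J_i=\xi^\star(i)-\xi^\star(i^-)$.

\subsection{Inversion through singularities}
In setting (P), exact tracking by the model leads to a scalar implicit equation whose leading coefficient may vanish and change sign on an arbitrary closed set.
The next lemma solves it without dividing by that coefficient.
Let $\mathcal V$ be the set of functions $v:\R\to\R$ with $|v|\leq M+1$ and $\Lip v\leq M+1$.

\begin{lem}\label{lem:inverse}
	In setting (P), let $0<\mu\leq m^{-2}$ and $\vartheta=(\alpha,\beta)\in\cC(\mu)$.
	Let $p=(\bar p,p_n):\R\to\R^{n-1}\times\R$ satisfy $|p|\leq M$ and $\Lip p\leq M$.
	Then there is a unique $v\in\mathcal V$ with
	\begin{align}\label{eq:inverse}
		v+\alpha_{n-1}(\bar p,v)+\beta_{n-1}(\bar p,v)\,\dot v=p_n\quad\text{a.e.},
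	\end{align}
	and $|v-p_n|\leq m\mu$.
	If $v'$ is the solution for data $(\vartheta',p')$ of the same kind, with $p'=p$ on $(-\infty,t_*]$, then
	\begin{align}\label{eq:locality}
		|v(t)-v'(t)|\leq12m\big(\|\vartheta-\vartheta'\|+\ee^{-(t_*-t)_+/(2\mu)}\big).
	\end{align}
\end{lem}
\begin{proof}
	i) \emph{The linear equation.}
	Let $\lambda:\R\to\R$ satisfy $|\lambda|\leq\mu$ and $\Lip\lambda\leq\ell\coloneqq\mu(M+1)<1$.
	Define the flow $\partial_s\phi_s(t)=-\lambda(\phi_s(t))$, $\phi_0(t)=t$, and, for bounded continuous $\psi$,
	\begin{align*}
		(S_\lambda\psi)(t)=\int_0^\infty\ee^{-s}\psi(\phi_s(t))\,\mathrm ds .
	\end{align*}
	Then $\sup|S_\lambda\psi|\leq\sup|\psi|$.
	Since $\Lip\phi_s\leq\ee^{\ell s}$, we also have $\Lip S_\lambda\psi\leq\Lip\psi/(1-\ell)$.
	The function $v=S_\lambda\psi$ satisfies $v(\phi_s(t))=\ee^s\int_s^\infty\ee^{-s'}\psi(\phi_{s'}(t))\,\mathrm ds'$.
	Differentiating at $s=0$ gives $v+\lambda\dot v=\psi$ wherever $v$ is differentiable.

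	Conversely, for bounded Lipschitz $\tilde v$ and bounded continuous $\psi$,
	\begin{align}\label{eq:comparison}
		|\tilde v+\lambda\dot{\tilde v}|\leq\psi\ \text{ a.e.}\quad\Longrightarrow\quad|\tilde v|\leq S_\lambda\psi .
	\end{align}
	Indeed, if $\lambda(t)\neq0$, then $s\mapsto\phi_s(t)$ is a $C^1$ diffeomorphism onto its image.
	So $|\frac{\mathrm d}{\mathrm ds}(\ee^{-s}\tilde v(\phi_s(t)))|\leq\ee^{-s}\psi(\phi_s(t))$ for almost all $s$, and we integrate over $[0,\infty)$.
	If $\lambda(t)=0$, we approach $t$ through points at which the hypothesis holds.
	As $\dot{\tilde v}$ is bounded, this gives $|\tilde v(t)|\leq\psi(t)=(S_\lambda\psi)(t)$.

	ii) \emph{Existence and uniqueness.}
	For $v\in\mathcal V$ put $\lambda_v=\beta_{n-1}(\bar p,v)$, $\psi_v=p_n-\alpha_{n-1}(\bar p,v)$ and $\mathcal Tv=S_{\lambda_v}\psi_v$.
	Then $|\mathcal Tv|\leq M+\mu$, and $\Lip\mathcal Tv\leq(M+\ell)/(1-\ell)\leq M+1$ because $\ell(M+2)\leq1$.
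	So $\mathcal T$ maps $\mathcal V$, which is complete for the supremum norm, into itself.
	For $v,v'\in\mathcal V$, the difference $\tilde v=\mathcal Tv-\mathcal Tv'$ satisfies
	\begin{align*}
		|\tilde v+\lambda_v\dot{\tilde v}|
		=\big|\psi_v-\psi_{v'}-(\lambda_v-\lambda_{v'})\tfrac{\mathrm d}{\mathrm dt}\mathcal Tv'\big|
		\leq m\mu\sup|v-v'|.
	\end{align*}
	Since $m\mu\leq1/4$, \eqref{eq:comparison} shows that $\mathcal T$ is a contraction.
	By i), its fixed points are exactly the solutions of \eqref{eq:inverse} in $\mathcal V$.
	The bound on $v-p_n$ follows from \eqref{eq:q}.

	iii) \emph{Dependence on the data.}
	Let $\epsilon>\|\vartheta-\vartheta'\|$ and $W(t)=\epsilon+\ee^{-(t_*-t)_+/(2\mu)}$.
	From $|\phi_s(t)-t|\leq\mu s$ we get $S_{\lambda_v}W\leq2W$.
	Subtracting the equations for $v$ and $v'$ gives, for $\tilde v=v-v'$,
	\begin{align*}
		|\tilde v+\lambda_v\dot{\tilde v}|
		\leq|p-p'|+m\mu\big(|p-p'|+|\tilde v|\big)+m\epsilon
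		\leq\tfrac14|\tilde v|+3mW .
	\end{align*}
	By \eqref{eq:comparison}, the finite number $Q=\sup|\tilde v|/W$ satisfies $Q\leq2(Q/4+3m)$, i.e.\ $Q\leq12m$.
	Now let $\epsilon$ decrease to $\|\vartheta-\vartheta'\|$.
\end{proof}

\subsection{Trajectory tracking in the MCL}
If $\hat\mu_i=0$, we set $\xi^\star=\xd$, $\omega^\star=\yd^{(n)}$ and $r=0$ on $[i,i+1)$.
Otherwise, with $q=q_{\hat\theta_i}$ and $\varepsilon=L\hat\mu_i\leq1$, we proceed as follows.

In setting (P), we apply Lemma~\ref{lem:inverse} to $\hat\theta_i$ and $p(t)=\xd(\min\{t_+,i+T_i\})$, and set $\xi^\star=(\bar p,v)$ and $\omega^\star=\dot v$.
By \eqref{eq:inverse}, equation \eqref{eq:model} holds with $r=0$.

In setting (C), we simulate \eqref{eq:model} with $r=0$ and the high-gain feedback
\begin{align*}
	\omega^\star=\yd^{(n)}-\kappa^\top\chi,\qquad
	\chi_k=\varepsilon^{k-1-n}\big(\xi_k^\star-\yd^{(k-1)}\big).
\end{align*}
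We reset $\xi^\star(i)=\xd(i)$ if $i=0$ or $\hat\mu_i\neq\hat\mu_{i-1}$, and keep $\xi^\star$ continuous otherwise.

In setting (H), we start from $Z^0=(\xd,\yd^{(n)})$ and iterate
\begin{align}\label{eq:iteration}
	Z_j^{l+1}=\yd^{(j-1)}-\sum_{k<j}\frac{\mathrm d^{j-1-k}}{\mathrm dt^{j-1-k}}\,q_k(Z^l),\qquad j=1,\dots,n+1 .
\end{align}
We stop after $N=\mu_0/\hat\mu_i$ steps and set $(\xi^\star,\omega^\star)=Z^N$.
This uses finitely many derivatives of $\yd$ at the current time.
Since $\dot Z_j^{l+1}=Z_{j+1}^{l+1}+q_j(Z^l)$ for $j\leq n$, equation \eqref{eq:model} holds with $r=q(Z^{N-1})-q(Z^N)$.

\begin{lem}\label{lem:mcl}
	In each setting, $|\xi^\star|\leq M+1$, $|\omega^\star|\leq M+1$ and $|r|\leq m\mu_0$.
	Suppose further that $\hat\mu_i=\hat\mu$ for all large $i$ and that $\hat\theta_i$ converges uniformly on $K$.
	Then $\limsup|J_i|\leq2m\mu_0$, and
	\begin{align*}
		E^\star\coloneqq\limsup_{t\to\infty}|\xi_1^\star-\yd|+2\gamma\Big(\limsup_{t\to\infty}|r|+\limsup_{i\to\infty}|J_i|\Big)
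	\end{align*}
	is zero if $\hat\mu=0$.
	Otherwise $E^\star$ is at most $24\gamma m\,\ee^{-T/(4\hat\mu)}$ in (P), $(L\hat\mu)^n$ in (C), and $2\gamma\,2^{-\mu_0/\hat\mu}$ in (H).
\end{lem}
\begin{proof}
	The case $\hat\mu_i=0$ is immediate.

	(P) We have $\xi_1^\star=\yd$ and $|\xi^\star-\xd|\leq m\mu_0$, so $|J_i|\leq2m\mu_0$.
	For large $i$, \eqref{eq:locality} with $t=i$ and $t_*=i-1+T_{i-1}$ yields
	\begin{align*}
		|J_i|\leq12m\big(\|\hat\theta_i-\hat\theta_{i-1}\|+\ee^{-T_{i-1}/(4\hat\mu)}\big),
	\end{align*}
	because $T_{i-1}-1\geq T_{i-1}/2$.

	(C) The scaled error starts from zero at each reset and satisfies $\varepsilon\dot\chi=A_\kappa\chi+(\varepsilon^{k-n}q_k)_{k\leq n}$.
	As long as $|\chi|\leq1/\bar\kappa$, we have $|\xi^\star|,|\omega^\star|\leq M+1$.
	Then the forcing term is at most $m/L$ by \eqref{eq:q}, so $|\chi|\leq\gamma m/L<1/\bar\kappa$.
	These bounds therefore hold for all times, and $|\xi_1^\star-\yd|\leq\varepsilon^n$.
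	Eventually $J_i=0$.

	(H) Let $\Sigma_l=\{t\in\mathbb C:|\operatorname{Im}t|<\sigma/(2m)-l\varepsilon\}$.
	Since $N\varepsilon=\sigma/(4m)$, these strips contain $\R$ for $l\leq N$.
	We claim that, for $1\leq l\leq N$, $Z^l$ is holomorphic on $\Sigma_l$ with
	\begin{align}\label{eq:geometric}
		|Z^l-Z^{l-1}|\leq\sigma2^{-l-1}.
	\end{align}
	If this holds up to the index $l\geq0$, then $|Z^l-Z^0|<\sigma/2$ on $\Sigma_l$.
	Also $|\xd(t)-\xd(\operatorname{Re}t)|<\sigma/2$ on $\Sigma_0$.
	Hence the first $n$ components of $Z^l$ lie in $K_\sigma$ and $|Z^l|\leq M+1$, so \eqref{eq:q} applies.
	In \eqref{eq:iteration}, $q_k$ is differentiated at most $n-k$ times.
	By Cauchy's estimate, this costs at most a factor $n!\,\varepsilon^{k-n}$ on passing from $\Sigma_l$ to $\Sigma_{l+1}$.
	Since
	\begin{align*}
		\sum_{k<n}n!\,\varepsilon^{k-n}\,m\hat\mu_i^{\,n-k}\leq n\,n!\,m/L\leq\sigma/4,
	\end{align*}
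	we obtain $|Z^1-Z^0|\leq\sigma/4$ on $\Sigma_1$, and $\sup_{\Sigma_{l+1}}|Z^{l+1}-Z^l|\leq\frac14\sup_{\Sigma_l}|Z^l-Z^{l-1}|$ for $l\geq1$.
	This proves \eqref{eq:geometric}.
	It follows that $|r|\leq m\mu_02^{-N}\leq2^{-N}$, and $\xi_1^\star=\yd$ by construction.

	By Montel's theorem and the identity theorem, $\hat\theta_i$ converges locally uniformly on $K_\sigma$, so each of its derivatives converges uniformly on $K$.
	Each derivative of $\yd$ is bounded on $\R$.
	By induction on $l$ and the chain rule, $Z^l$ and each of its derivatives are bounded and converge uniformly on $\R$ as $i\to\infty$.
	Since $N$ is eventually constant, $J_i\to0$.
\end{proof}

\section{Main result}\label{sec:main}
It remains to make the process follow the model, although $\xi$ is not measured and $\theta$ is unknown.
We use that $\xi$ equals the vector of output derivatives on any interval with $u=0$, whatever the relative degree is.

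\subsection{Control design}\label{sec:design}
Time is divided into an initial pause $[0,s_1)$ and cycles $[s_j,s_{j+1})$, $j\geq1$.
Each cycle consists of an active phase followed by a pause.
In pauses, $u=0$.
During cycle $j$ the controller holds an estimate $z=z^j$ of $\xi$ and computes
\begin{align*}
	\omega=\omega^\star-\kappa^\top(z-\xi^\star),\qquad \dot\zeta=\omega,\quad\zeta(s_1)=z^1_n .
\end{align*}
In active phases it applies the Lyapunov redesign law
\begin{align}\label{eq:u}
	u=\frac{-\bar a(x)+\omega-\Gamma\sgn(z_n-\zeta)}{\bar b(x)},\qquad
	\Gamma=\frac{\delta_1(x)+\delta_3(x)\,|\omega-\bar a(x)|}{1-\delta_3(x)} .
\end{align}
Durations are measured by the clock $\int\Psi\,\mathrm dt$, where
\begin{align*}
	\Psi=1+|z|+|\omega|+|\bar a(x)|+\delta_1(x)+2|\bar b(x)\,u|,
\end{align*}
with $z=0$ and $\omega=0$ before $s_1$.
Let $\eta_j=1/(2j)$.
Cycle $j$ has clock length $\eta_j$, and the pause that ends at $s_j$ has clock length $\eta_j^2$.
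In this pause, $y$ is sampled at $n$ instants that are equally spaced on the clock.
The estimate $z^j$ consists of the derivatives of orders $0,\dots,n-1$, at $s_j$, of the interpolating polynomial of degree at most $n-1$.

Within each phase, the right-hand side of the closed loop is continuous in $x$, and measurable and locally bounded in $t$.
So Carath\'eodory solutions exist locally.
The statements below hold for every maximal solution.

\begin{lem}\label{lem:pcl}
	Assume (A1)--(A3), and let $\xi^\star,\omega^\star$ be bounded and measurable.
	\begin{itemize}
		\item[i)] Every cycle is completed, and $|z^j-\xi(s_j)|\leq\eta_j^2$.
		In cycle $j$ we have $|\dot\xi|\leq\Psi$ and $|\xi-z^j|<2\eta_j$.
		\item[ii)] Let $s_\infty=\lim s_j$ and $w=\xi_n-\zeta$.
		If $\phi$ is bounded and Lipschitz on a set containing $\xi([s_j,s_\infty))$, then $\int_{s_j}^t\phi(\xi)\,\dot w\,\mathrm ds$ has a finite limit as $t\to s_\infty$.
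	\end{itemize}
\end{lem}
\begin{proof}
	i) In the pause before $s_j$ we have $\dot\xi=A\xi+Ba$ with $\int|a|\,\mathrm dt\leq\eta_j^2$, and the duration is at most one.
	In particular, the solution cannot escape.
	By Rolle's theorem, each derivative of order less than $n$ of the interpolation error has a zero in the closed pause interval.
	The $n$th derivative of this error is $a$.
	Successive integration gives $|z^j-\xi(s_j)|\leq\eta_j^2$.

	In cycle $j$, as long as $|\xi-z^j|\leq1$, the bounds $|b_k|\leq|b_n|\leq2|\bar b|$ give $|\dot\xi|\leq\Psi$.
	Then $|\xi-z^j|\leq\eta_j^2+\eta_j<2\eta_j\leq1$.
	Hence these estimates persist, and the cycle ends in finite time because $\Psi\geq1$.

	ii) Let $\bar\eta$ be the piecewise linear function with $\bar\eta(s_j)=4\eta_j$, so that $2\eta_j\leq\bar\eta\leq4\eta_j$ in cycle $j$.
	Put $\rho=(|w|-\bar\eta)_+$.
	Where $\rho>0$, part i) gives $\sgn(z_n-\zeta)=\sgn w$.
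	In active phases, \eqref{eq:u} then yields
	\begin{align*}
		\dot w=(a-\bar a)+(b_n/\bar b-1)(\omega-\bar a)-(b_n/\bar b)\,\Gamma\sgn w,
	\end{align*}
	so $\dot w\sgn w\leq0$ by (A2).
	In pauses, $|\dot w|\leq\Psi$.
	Therefore
	\begin{align*}
		\int_{s_1}^{s_\infty}(\dot\rho)_+\,\mathrm dt\leq\int_{s_1}^{s_\infty}|\dot{\bar\eta}|\,\mathrm dt+\sum_j\eta_j^2<\infty .
	\end{align*}
	Since $\rho\geq0$, it follows that $\dot\rho$ is integrable.
	Write $w=w_1+w_2$ with $w_1=\rho\sgn w$.
	Both parts are locally absolutely continuous, $|\dot w_1|=|\dot\rho|$ a.e., and $|w_2|\leq\bar\eta\to0$.
	The integral of $\phi(\xi)\dot w_1$ converges absolutely.
	We integrate $\phi(\xi)\dot w_2$ by parts.
	The boundary term converges, and
	\begin{align*}
		\int\Big|w_2\,\frac{\mathrm d}{\mathrm dt}\phi(\xi)\Big|\,\mathrm dt
		\leq\Lip\phi\int\bar\eta\,\Psi\,\mathrm dt\leq4\Lip\phi\sum_j\eta_j^2<\infty .
	\end{align*}
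	This proves the claim.
\end{proof}

\subsection{Update of the model}\label{sec:update}
Call cycle $j$ \emph{usable} if $|z^j|+2\eta_j\leq M+2$.
Then $z^j$ and $\xi$ lie in $K$ during the cycle.
For a candidate $\vartheta=(\alpha',\beta')\in\cC(\mu_0)$, define the computable residual
\begin{align*}
	R_j(\vartheta)=z^{j+1}-z^j&-\big(Az^j+\alpha'(z^j)\big)(s_{j+1}-s_j)\\
	&-\big(B+\beta'(z^j)\big)\big(z_n^{j+1}-z_n^j\big).
\end{align*}
Let $\mathcal F_i(\mu')$ be the set of $\vartheta\in\cC(\mu')$ with $|R_j(\vartheta)|\leq10\eta_j^2$ for all usable cycles completed by time $i$.
This set is compact and convex.
At time $i$ we select
\begin{align}\label{eq:update}
	\hat\mu_i=\min\{\mu'\in\mathcal G:\mathcal F_i(\mu')\neq\emptyset\},\qquad
	\hat\theta_i=\operatorname*{arg\,min}_{\vartheta\in\mathcal F_i(\hat\mu_i)}\|\vartheta\|_{L^2(K)} .
\end{align}

To see that this is well defined, put
\begin{align*}
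	D_\vartheta=\dot\xi-A\xi-B\dot\xi_n-q_\vartheta(\xi,\dot\xi_n).
\end{align*}
For every usable cycle, Lemma~\ref{lem:pcl}\,i) gives
\begin{align}\label{eq:quadrature}
	\Big|R_j(\vartheta)-\int_{s_j}^{s_{j+1}}D_\vartheta\,\mathrm dt\Big|\leq10\eta_j^2 .
\end{align}
Indeed, the $n$th components vanish.
In component $k<n$ there are five errors, each at most $2\eta_j^2$.
Two come from replacing the increments of $\xi_k$ and $\xi_n$ by those of $z_k$ and $z_n$.
Three come from freezing $\xi_{k+1}$, $\alpha_k'(\xi)$ and $\beta_k'(\xi)$ at $z^j$, where we use $s_{j+1}-s_j\leq\eta_j$ and $\int|\dot\xi_n|\,\mathrm dt\leq\eta_j$.

By \eqref{eq:normal}, $D_\theta=0$.
So if $\theta|_K\in\cC(\mu)$ with $\mu\leq\mu_0$, then $\mathcal F_i(\mu')\neq\emptyset$ for $\mu\leq\mu'\leq\mu_0$.
If $\mathcal F_i(\mu')\neq\emptyset$ for all positive $\mu'\in\mathcal G$, compactness gives $\mathcal F_i(0)\neq\emptyset$.
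Hence the minima in \eqref{eq:update} exist, and $\hat\mu_i\leq2\mu$.

\subsection{Stability and asymptotic tracking}
\begin{thm}\label{thm:main}
	Consider the process \eqref{eq:system} under (A1)--(A3), in one of the settings (P), (C), (H), with $\theta|_K\in\cC(\mu)$ for some unknown $\mu\leq\mu_0$.
	Apply the MCL of Section~\ref{sec:mcl}, the PCL of Section~\ref{sec:design} and the update \eqref{eq:update}.
	Then, for every initial state, each maximal solution exists on $[0,\infty)$, the signals $x$ and $u$ are bounded, and $\xi(t)\in K$ for all large $t$.
	If $\mu=0$, or if $T=\infty$ in setting (P), then
	\begin{align*}
		\lim_{t\to\infty}\big(y(t)-\yd(t)\big)=0 .
	\end{align*}
	In the remaining cases,
	\begin{align*}
		E\leq\begin{cases}
			24\gamma m\,\ee^{-T/(8\mu)}&\text{in setting (P)},\\
			(2L\mu)^n&\text{in setting (C)},\\
			2\gamma\,2^{-\mu_0/(2\mu)}&\text{in setting (H)}.
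		\end{cases}
	\end{align*}
\end{thm}
\begin{proof}
	We estimate $e=\xi-\xi^\star$ twice, first with the true defect and then with the limit of its estimates.

	i) \emph{A linear estimate.}
	The jumps of $e$ are $-J_i$, with $|J_i|\leq2(M+1)$.
	Suppose that between the jumps, on some interval $[s_j,s_\infty)$,
	\begin{align}\label{eq:error}
		\dot e=A_\kappa e+d+\dot\nu,\qquad|d|\leq\frac{|e|}{2\gamma}+d_0,
	\end{align}
	where $d_0$ is bounded and the locally absolutely continuous function $\nu$ has a finite limit at $s_\infty$.
	Subtracting a constant, we take this limit to be zero.
	Integration by parts shows that $\int_{s_j}^t\ee^{A_\kappa(t-s)}\dot\nu(s)\,\mathrm ds$ is bounded, and that it tends to zero if $s_\infty=\infty$.
	In the variation of constants formula, both $d$ and the jumps enter with gain at most $\gamma$.
	Hence $\sup_{[s_j,t]}|e|\leq C+\frac12\sup_{[s_j,t]}|e|$ with $C$ independent of $t$, so $e$ is bounded.
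	If $s_\infty=\infty$, taking the upper limit in the same formula gives
	\begin{align}\label{eq:limsup}
		\limsup|e|\leq2\gamma\big(\limsup d_0+\limsup|J_i|\big).
	\end{align}

	ii) \emph{Boundedness.}
	Inserting $\dot\xi_n=\omega+\dot w$ into \eqref{eq:normal} and subtracting \eqref{eq:model} gives the differential equation in \eqref{eq:error} with
	\begin{align*}
		\dot\nu=\big(B+\beta(\xi)\big)\dot w,\qquad
		d=B\kappa^\top(\xi-z)+q_\theta(\xi,\omega)-q_{\hat\theta_i}(\xi^\star,\omega^\star)-r .
	\end{align*}
	By (A3) and Lemma~\ref{lem:pcl}\,ii), $\nu$ has a finite limit.
	In cycle $j$ we have
	\begin{align}\label{eq:omega}
		|\omega-\omega^\star|\leq(\bar\kappa-1)(|e|+2\eta_j).
	\end{align}
	Together with $|q_\theta(\xi,\omega)|\leq\mu_0(1+|\xi|+|\omega|)$, \eqref{eq:q} and Lemma~\ref{lem:mcl}, this gives
	\begin{align}\label{eq:coarse}
		|d|\leq\mu_0\bar\kappa|e|+4m\mu_0+4\bar\kappa\eta_j .
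	\end{align}
	Since $\mu_0\bar\kappa\leq1/(2\gamma)$, step i) shows that $e$, and hence $\xi$, is bounded on $[s_1,s_\infty)$.
	By (A1), $x$ is bounded, and then so are $z$, $\omega$, $u$ and $\Psi$.
	As $\int_{s_1}^{s_\infty}\Psi\,\mathrm dt=\sum_j\eta_j=\infty$, we conclude that $s_\infty=\infty$.

	iii) \emph{Convergence of the model.}
	The sequence $\hat\mu_i\in\mathcal G$ is nondecreasing, so it is eventually equal to some $\hat\mu\leq2\mu$.
	The convex sets $\mathcal F_i(\hat\mu)$ are nested.
	For large $i$ and $i'\geq i$, minimality of $\hat\theta_i$ therefore gives
	\begin{align*}
		\|\hat\theta_{i'}-\hat\theta_i\|_{L^2}^2\leq\|\hat\theta_{i'}\|_{L^2}^2-\|\hat\theta_i\|_{L^2}^2 .
	\end{align*}
	The norms are nondecreasing and bounded, so $\hat\theta_i$ converges in $L^2(K)$.
	By compactness of $\cC(\hat\mu)$, it converges uniformly to some $\hat\theta=(\hat\alpha,\hat\beta)$, which belongs to every $\mathcal F_i(\hat\mu)$.
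	Now Lemma~\ref{lem:mcl}, \eqref{eq:limsup} and \eqref{eq:coarse} give $\limsup|e|\leq12\gamma m\mu_0<1$.
	Thus $\limsup|\xi|<M+2$, and all cycles from some index $j_0$ on are usable.

	iv) \emph{Tracking.}
	For $j\geq j_0$, \eqref{eq:quadrature} and $|R_j(\hat\theta)|\leq10\eta_j^2$ bound the integral of $D_{\hat\theta}$ over cycle $j$ by $20\eta_j^2$.
	Moreover, $|D_{\hat\theta}|=|q_\theta(\xi,\dot\xi_n)-q_{\hat\theta}(\xi,\dot\xi_n)|\leq4\Psi$, so the integral over any part of this cycle is at most $4\eta_j$ in norm.
	Hence $\int_{s_{j_0}}^tD_{\hat\theta}\,\mathrm ds$ converges as $t\to\infty$.
	By the definition of $D_{\hat\theta}$, the differential equation in \eqref{eq:error} also holds on $[s_{j_0},\infty)$ with
	\begin{align*}
		\dot\nu&=\big(B+\hat\beta(\xi)\big)\dot w+D_{\hat\theta},\\
		d&=B\kappa^\top(\xi-z)+q_{\hat\theta}(\xi,\omega)-q_{\hat\theta_i}(\xi^\star,\omega^\star)-r .
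	\end{align*}
	This $\nu$ converges, again by Lemma~\ref{lem:pcl}\,ii).
	From \eqref{eq:q} and \eqref{eq:omega},
	\begin{align*}
		|d|\leq m\mu_0\bar\kappa|e|+4\bar\kappa\eta_j+m\|\hat\theta-\hat\theta_i\|+|r| .
	\end{align*}
	Since $m\mu_0\bar\kappa\leq1/(2\gamma)$, \eqref{eq:limsup} applies with $\limsup d_0=\limsup|r|$.
	Finally, $y-\yd=e_1+(\xi_1^\star-\yd)$, so $E\leq E^\star$.
	Lemma~\ref{lem:mcl} and $\hat\mu\leq2\mu$ give all the stated bounds.
\end{proof}

The limit $\hat\theta$ need not equal $\theta$, and no excitation is required.
Theorem~\ref{thm:lower}\,i) shows for $n\geq3$ that the power $\mu^n$ in (C) is optimal, and that the bound in (P) is optimal up to the constant in the exponent.
Theorem~\ref{thm:lower}\,ii) shows the latter for (H) when $n\geq4$.

The threshold $\mu_0$ is conservative, and it refers to the chosen time scale.
Let $S\geq1$, and pass to the time $t/S$ and the output $S^{-n}y$.
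This preserves (A1), (A2) and \eqref{eq:reference}.
It multiplies $\alpha_k$ and $\beta_k$ by $S^{k-n}$, and their Lipschitz constants by at most $S^k$.
Suppose that $\alpha_{n-1}$ and $\beta_{n-1}$ are the only nonzero entries of $\theta$.
Then exact tracking with unbounded preview is achieved whenever they are bounded by $S\mu_0$ on $\R^n$ and have Lipschitz constants at most $S^{1-n}\mu_0$.
Defects of any given magnitude are thus admissible if they vary slowly enough.

\subsection{Special case: preserved relative degree}
Under \eqref{eq:rd} we have $\theta=0$, so (A3) holds and $\hat\mu_i=0$ for all $i$.
The MCL returns $\xi^\star=\xd$, the update can be omitted, and the control law does not involve $M$.
We obtain the tracking conclusion of \cite[Theorem~2]{TieWR2025} without measured derivatives.

\begin{cor}
	Assume (A1), (A2) and \eqref{eq:rd}.
	The PCL of Section~\ref{sec:design} with $\xi^\star=\xd$ and $\omega^\star=\yd^{(n)}$ achieves $y-\yd\to0$ with bounded $x$ and $u$, for every initial state and every reference with bounded $\yd,\dots,\yd^{(n)}$.
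\end{cor}

\subsection{Special case: small perturbations without structure}
Since $b_1=\Lie_gh=0$ for every $\Delta$, a process of order three cannot lose more than one order.
This leads to a threshold in the dimension.
For a positive continuous function $\epsilon$ on $\R^n$, call a smooth $\Delta$ \emph{$\epsilon$-close} to $\Delta^0$ if all partial derivatives of $\Delta-\Delta^0$ of orders $0,\dots,3$ are smaller in norm than $\epsilon(x)$ at each $x$.

\begin{cor}\label{cor:threshold}
	Let $\Delta^0$ satisfy (A1), (A2) and \eqref{eq:rd}.
	\begin{itemize}
		\item[i)] If $n\leq3$, there are a function $\epsilon$ and a compact set $X$ with the following property.
		For every $\Delta$ that is $\epsilon$-close to $\Delta^0$, every initial state and every reference satisfying \eqref{eq:reference}, the controller for (P) with $T=\infty$ and the bounds $\delta_1+1$ and $(1+\delta_3)/2$ achieves $y-\yd\to0$, with bounded $u$ and with $x(t)\in X$ for large $t$.
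		\item[ii)] If $n\geq4$, then for every $\epsilon$ and every compact $X$ there is a $\Delta$, $\epsilon$-close to $\Delta^0$, for which no input achieves both $y(t)-\sin t\to0$ and $x(t)\in X$ for large $t$.
	\end{itemize}
\end{cor}
\begin{proof}
	Let $\tn^0$ be the transformation that belongs to $\Delta^0$.

	i) Diffeomorphisms form an open set in the strong $C^1$ topology \cite[Chapter~2, Section~1]{Hir1976}.
	That is, there is a positive continuous $\epsilon_1\leq1$ such that (A1) holds whenever $\tn-\tn^0$ and its Jacobian are pointwise smaller than $\epsilon_1$.
	We require this, the strict form of (A2) with the enlarged bounds, and that the entries of $\theta$ and the $1$-norms of their $\xi$-gradients are smaller than $\mu_0$ in modulus.
	For $n\leq3$, these are finitely many strict inequalities between continuous functions of $x$ and of the derivatives of $\Delta$ at $x$ up to order three.
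	They hold for $\Delta^0$.
	So they hold on each compact set with some constant tolerance, and a partition of unity yields $\epsilon$.
	As $b_1=0$, Theorem~\ref{thm:main} applies in setting (P) with $\mu=\mu_0$.
	Take $X=\{x:|\tn^0(x)|\leq M+3\}$.

	ii) Use the coordinates $\xi=\tn^0(x)$, and let $\varphi$ be smooth, compactly supported and equal to one on $\tn^0(X)$.
	Define $\Delta$ by adding $\varphi(\xi)(N^{-2}\xi_4+\lambda\xi_1^N)$ to the equation for $\xi_1$.
	This is $\epsilon$-close to $\Delta^0$ if we first take the integer $N\geq2$ large and then $\lambda>0$ small.
	A solution that remains in $X$ satisfies
	\begin{align*}
		\dot y=\xi_2+N^{-2}\ddot\xi_2+\lambda y^N .
	\end{align*}
	Suppose that $y-\sin t\to0$, multiply by $\ee^{\mathrm iNt}$, and take time averages.
	After integration by parts, the left-hand side has average zero.
	So has $(\ddot\xi_2+N^2\xi_2)\ee^{\mathrm iNt}$, which is the derivative of the bounded function $(\xi_3-\mathrm iN\xi_2)\ee^{\mathrm iNt}$.
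	The last term has average $\lambda(-2\mathrm i)^{-N}\neq0$, a contradiction.
\end{proof}

\section{Illustrative example}\label{sec:example}
We take the triple integrator with the unmatched uncertainty used in the simulation of \cite{TieWR2025}, omit the matched term, and add an unknown smooth function $\phi$:
\begin{align*}
	\dot x_1=\tfrac32x_2+\phi(x_3),\qquad\dot x_2=\tfrac12x_3,\qquad\dot x_3=u,\qquad y=x_1 .
\end{align*}
Here $\tn(x)=[x_1,\ \frac32x_2+\phi(x_3),\ \frac34x_3]^\top$ is a global diffeomorphism, $a=0$, $b_2=\phi'(x_3)$ and $b_3=\frac34$.
Thus (A2) holds with $\delta_1=0$ and $\delta_3=\frac14$, and \eqref{eq:u} becomes
\begin{align*}
	u=\omega-\tfrac13|\omega|\sgn(z_3-\zeta).
\end{align*}
The only nonzero entry of the defect is $\beta_2(\xi)=\frac43\phi'(\frac43\xi_3)$.
If $|\phi'|,|\phi''|\leq\frac9{16}\mu_0$, Theorem~\ref{thm:main} gives $y-\yd\to0$ from every initial state, for every reference satisfying \eqref{eq:reference} that is previewed with $T=\infty$.

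For instance, let $\phi=\epsilon\cos$ with $0<\epsilon\leq\frac9{16}\mu_0$, and let $\yd=\sin t$.
With $F=f+\Delta$, the bracket $[g,[g,F]]=[\phi'',0,0]^\top$ does not lie in the span of $g$ and $[g,F]=[\phi',\frac12,0]^\top$ near $x_3=0$.
So the process is not state feedback linearisable there.
Since $e\to0$ and $|\xi_3^\star+\sin t|\leq m\mu_0<1$, the state $x_3$ eventually changes sign at least twice per period.
At each such instant the relative degree is undefined, and the zero $3/(4\epsilon\sin x_3)$ of the frozen linearisation passes through infinity from one half-plane to the other.
The tracking error nevertheless tends to zero with bounded input.

\section{Conclusion}\label{sec:conclusion}
The tracking result of \cite{TieWR2025} extends to unknown uncertainties that violate the relative degree condition by a small defect, and it does not need measured output derivatives.
Tracking remains exact if at most one order is lost and the preview grows without bound, and neither condition can be omitted.
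Without preview, we attain the worst-case order $\mu^n$, and an exponentially small error for analytic data.
We have not determined the best constants in the exponents or the largest admissible defect.
The design establishes what is achievable rather than a cheap implementation.
It assumes noise-free state measurements, its sampling intervals tend to zero, and the update is a convex problem in a function space with a growing number of constraints.

\end{document}
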